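# The Forgetting Curve of LoRanPAC: Continual Truncation Forgets by a Universal Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner meets its tasks one at a time and must keep what it learned from the early ones. LoRanPAC (Peng et al., 2025) does this with an incremental SVD whose rank is a fixed fraction $1-\zeta$ of the number of samples seen. Its guarantees concern errors pooled over all tasks, so they do not say which samples pay for the discarded fraction. We answer this question for over-parametrized features made of an arbitrary low-rank signal and high-dimensional noise. Offline truncation charges all samples equally. Under continual truncation, a sample at relative position $s$ in the stream retains a fraction $f(s)$ of its own label, where $f$ depends only on $\zeta$. We determine $f$ exactly and prove that $f(s)\asymp s^{\alpha}$ as $s\to0$, with $0<\alpha<1/2$. We also show that the stored spectrum converges to a law whose edge exponent varies continuously with $\zeta$. In a Gaussian mixture model, these results give a sharp threshold for catastrophic forgetting: LoRanPAC learns and then loses a positive fraction of the classes, while its offline version classifies all of them correctly.

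## 1 Introduction

The central difficulty of *continual learning* (CL) is that later tasks can erase earlier ones. Methods that fit a linear classifier on frozen features appear to avoid it, since the least-squares solution depends only on sums over samples, and sums do not depend on order (McDonnell et al., 2023).

LoRanPAC (Peng et al., 2025) makes this approach stable and scalable. It truncates the SVD of the features after every task, so that a fraction $\zeta$ of the factors has been discarded at all times. The analysis treats the method as an approximation of a single offline truncation, and it is informative when the cut falls in a large spectral gap. The experiments use $\zeta=25\%$, however, and a cut of this size falls in the bulk of the spectrum.

This suggests a question: *whose quarter is thrown away?* Old samples have passed through more truncations, so they might lose more. They also make up the established factors, so they might crowd out the newcomers. We show that old samples lose more, and we compute how much. Our contributions are as follows.

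- We construct a *forgetting curve* $f$ from a planar differential equation and find its power laws at both ends (Theorem 1, Section 3).
- We prove that $f$ governs LoRanPAC whatever the task size, noise distribution, noise covariance and low-rank signal, subject to the assumptions of Section 4. We also identify the limiting stored spectrum (Theorems 2 and 3). No spectral gap is assumed.
- We derive a sharp threshold for the test accuracy of each class, which separates LoRanPAC from its offline version (Theorem 4).

## 2 Technical Background

**Problem Setting.** There are $T$ tasks with $m$ samples each, and $M:=Tm$. Task $t$ has features $H_t\in\mathbb R^{E\times m}$. We write $H=[H_1,\dots,H_T]$, with columns in order of arrival, and $Y$ for the matrix of one-hot labels. Fix $\zeta\in(0,1)$ and let $k_t:=\lceil(1-\zeta)tm\rceil$.

**Continual and Offline Truncation.** Let $[\,\cdot\,]_k$ denote a best rank-$k$ approximation. For $E\ge M$, Algorithm 1 of Peng et al. (2025) is

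$$C_0=0,\qquad C_t=[\,C_{t-1}+H_tH_t^\top\,]_{k_t},\qquad \widetilde W=YH^\top C_T^{+}.\tag{1}$$

Its offline version replaces $C_T$ by $\overline C:=[HH^\top]_{k_T}$. A test feature $h$ is assigned to the class with the largest entry of $\widetilde Wh$.

**Retention.** The fitted labels are $\widetilde WH=YL$, where $L:=H^\top C_T^+H$. We call $L_{ii}$ the *retention* of sample $i$. It is the weight that the prediction at sample $i$ gives to that sample's own label. An interpolating classifier has retention $1$. The offline analogue of $L$ is $\overline L:=H^\top\overline C^+H$.

## 3 The Forgetting Curve

For $b>0$, consider the following system in the variable $x\ge0$:

$$\dot Z=\frac1U,\qquad \dot U=\frac{\zeta}{Z-b\sqrt x},\qquad Z(0)=U(0)=1.\tag{2}$$

The constants implicit in $\asymp$ depend only on $\zeta$.

**Theorem 1.**

(i) *There is exactly one $b>0$ for which (2) has a solution on $[0,\infty)$ with $Z>b\sqrt x$ and $Z/\sqrt x\to b/(1-\zeta)$. It satisfies $\sqrt2(1-\zeta)<b<2(1-\zeta)$. For this $b$, put $\phi:=1/(Z-b\sqrt x)$ and $\psi:=1/U$.*

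(ii) *There is exactly one law of a random variable $\Theta\in[1,\infty)$ such that*

$$\mathbb E\,\phi(x\Theta)=\psi(x)\qquad\text{for all }x>0.\tag{3}$$

*The function $f(s):=\mathbb P(s\Theta>1)$ is continuous and nondecreasing on $[0,1]$, with $f(0)=0$, $f(1)=1$ and $\int_0^1f=1-\zeta$.*

(iii) *The function $I(a):=\int_0^\infty x^{-a-1}(\phi(x)-1)\,dx$ has exactly one zero $\alpha$ in $(0,1/2)$, and*

$$f(s)\asymp s^{\alpha}\quad(s\to0),\qquad 1-f(s)\asymp(1-s)^{\frac{1-\zeta}{1+\zeta}}\quad(s\to1).$$

(iv) *We have $\alpha/\zeta\to1$ as $\zeta\to0$, and $\alpha\to1/2$ as $\zeta\to1$.*

The variable $\Theta$ is a lifetime: a randomly chosen part of a sample that arrives at task $t$ is deleted near task $\Theta t$. Since $\Theta$ is finite, everything is eventually deleted. The curve drops with infinite slope just after learning and then decays slowly.

*Remark 1.* For $\zeta=1/4$, a coarse numerical integration of (2) gives $b\approx1.26$ and $\alpha\approx0.15$. No proof uses these values.

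## 4 Provable Forgetting of Samples and Classes

**Model Assumption.** We let $T\to\infty$ with $\zeta$ fixed. Everything else may depend on $T$. The features are

$$H=S+\Lambda^{1/2}\,\Xi\,D,\qquad \omega:=\sqrt M\,\|\Lambda\|_{\rm F},\tag{4}$$

where $S,\Lambda,D$ are deterministic and the following conditions hold.

- The entries of $\Xi\in\mathbb R^{E\times M}$ are independent, with mean $0$, variance $1$ and uniformly bounded sub-Gaussian norms.
- The covariance $\Lambda\succeq0$ satisfies $M\|\Lambda\|^2/\|\Lambda\|_{\rm F}^2\to0$. For $\Lambda=I$, this is the over-parametrized regime $E\gg M$. In general it implies $\omega=o(\operatorname{tr}\Lambda)$.
- The signal $S$ has rank $r=o(m)$. Its magnitude and the order of its columns are arbitrary.
- The matrix $D$ is positive and diagonal, with $\|D^2-I\|=o(\omega/\operatorname{tr}\Lambda)$. We need $D\neq I$ only for Theorem 4.

If $S=0$, any task size is allowed, including $m=1$. The model also covers the random ReLU features $\operatorname{relu}(PX)$ of Peng et al. (2025), with $P$ standard Gaussian, when $X$ has orthonormal columns, $m\to\infty$ and $E\gg M$. In that case $S$ is a constant matrix and $\Lambda$ is a multiple of $I$.

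**Retention of Samples.** Our main result identifies the retention profile with $f$.

**Theorem 2.** *Under (4), the following limits hold in probability. First,*

$$\frac1M\sum_{i=1}^M\big|L_{ii}-f(i/M)\big|\to0.$$

*If $S=0$, then moreover, for every deterministic unit vector $v\in\mathbb R^M$,*

$$\max_{i,j}\big|L_{ij}-f(i/M)\delta_{ij}\big|\to0,\qquad \|Lv-v\|^2-\sum_iv_i^2\big(1-f(i/M)\big)\to0.$$

*The same statements hold for $\overline L$, with $f$ replaced by the constant $1-\zeta$.*

Taking $v$ to be a normalized row of $Y$ gives the training loss of each class. A class taught near the start of a long stream is almost entirely unfitted at the end.

Pooled errors do not show this effect. For $S=0$, our proof gives $\|L-I\|_{\rm F}^2=(\zeta+o(1))M$, as for offline truncation. Proposition 1 of Peng et al. (2025) bounds the same quantity by about $\zeta TM$ here, because their eigenvalue ratio $\gamma_T$ tends to $1$.

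**The Stored Spectrum.** Let $\ell_1,\dots,\ell_{k_T}$ be the leading eigenvalues of $C_T$.

**Theorem 3.** *Under (4), the measure $\frac1M\sum_j\delta_{(\operatorname{tr}\Lambda-\ell_j)/\omega}$ converges weakly in probability to a measure $\rho$ that depends only on $\zeta$. It has mass $1-\zeta$ and compact support with right endpoint $b$. The function $u(z):=z-\int\rho(d\lambda)/(z-\lambda)$ satisfies*

$$u'\Big(\frac1u-\frac z2\Big)=\frac{\zeta}{z-b}-\frac u2,\tag{5}$$

*and $\rho([b-y,b])\asymp y^{1+\zeta}$ as $y\downarrow0$.*

Without truncation the limit is the semicircle law, which has mass of order $y^{3/2}$ near its edge. One offline truncation leaves mass of order $y$ near the cut. Continual truncation produces every exponent between $1$ and $2$.

**Test Accuracy.** Suppose task $c$ contains only class $c$. Its training and test features are independent draws from $\mathcal N(\mu_c,I_E)$, and the means are independent with

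$$\mu_c\sim\mathcal N(0,\varepsilon I_E),\qquad \varepsilon=(\theta+o(1))\sqrt{\frac{2\log T}{mE}}.$$

The constant $\theta>0$ is the signal strength. The accuracy on class $c$ is the probability that a test feature of that class is classified correctly after task $T$.

**Theorem 4.** *Let $T\to\infty$, $E/M\to\infty$ and $c/T\to s$. The accuracy of LoRanPAC on class $c$ tends to $1$ if $\theta f(s)>1$, and to $0$ if $\theta f(s)<1$. The offline accuracy tends to $1$ if $\theta\sqrt{1-\zeta}>1$, and to $0$ if $\theta\sqrt{1-\zeta}<1$.*

Take any $\theta>(1-\zeta)^{-1/2}$. Offline truncation is then asymptotically perfect on every class. LoRanPAC is asymptotically perfect on a class with $s>0$ just after learning it, by the theorem with $T$ replaced by $c$. Yet at the end its accuracy vanishes on the oldest classes, which make up a fraction of order $\theta^{-1/\alpha}$.

*Remark 2.* Theorem 4 concerns weak classes, whose means create no outlying singular values. It does not conflict with the benchmark results of Peng et al. (2025).

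## 5 Related Work

**LoRanPAC.** Peng et al. (2025), building on RanPAC (McDonnell et al., 2023), bound pooled training and test errors, and they bound the distance to the offline solution under an eigengap condition. Theorems 2 and 4 show that without a gap the two solutions differ at leading order. Hartley et al. (2026) attribute forgetting in analytic CL to spectral interference that is present even in exact ridge solvers. Our effect comes from repeated truncation and disappears offline.

**Incremental SVD.** The description of (1) through subspaces of the sample space, used in Appendix B, is classical (Chahlaoui et al., 2003). Adversarial streams can defeat a fixed-rank incremental SVD by making it ignore new data (Ghashami et al., 2014). We find the opposite bias when the rank grows, even on i.i.d. data.

**Forgetting and Principal Component Regression.** Evron et al. (2022) and Lin et al. (2023) analyze forgetting for learners that carry only a weight vector between tasks. Xu and Hsu (2019) and Green and Romanov (2024) give exact asymptotics for a single truncation. We know of no earlier exact asymptotics for a diverging number of truncations with growing rank.

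**Random Matrices and Selection.** Deleting extreme particles leads to free boundary problems, as for branching Brownian motion with selection (De Masi et al., 2019). The power law is analogous to that of Breiman (1967) for Brownian motion and a square-root boundary. We borrow the method of characteristics for resolvents (see von Soosten and Warzel, 2019) and the idea of a comparison principle for spectral distribution functions (Bertucci et al., 2022). The untruncated semicircle limit goes back to Bai and Yin (1988).

## 6 Conclusion

Discarding a fixed fraction of SVD factors after every task makes an order-independent estimator forget, and the forgetting follows a curve that depends only on that fraction. Our results are asymptotic and assume independent noise with $E\gg M$. The regime $E\asymp M$, and random ReLU features of general correlated inputs, remain open.

## A Overview of the Appendix

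- Appendix B rewrites (1) as a growing matrix whose largest eigenvalues are repeatedly deleted.
- Appendix C derives limiting equations for this process and solves them. Uniqueness forces the solution to be self-similar.
- Appendix D proves Theorems 1–4.

## B Notations

Continue the stream past task $T$ with independent columns having $S=0$ and $D=I$. Each estimate concerns only the first $KT$ tasks, for a fixed integer $K$. Put

$$A:=\big(\operatorname{tr}\Lambda\cdot I-H^\top H\big)/\omega .$$

By induction, $C_t=H\Pi_tH^\top$, where $\Pi_t$ is the orthogonal projector onto a subspace $\mathcal V_t$ built as follows. Let $\mathcal V_t^+$ be the span of $\mathcal V_{t-1}$ and the $m$ coordinates of task $t$. Diagonalize the compression of $A$ to $\mathcal V_t^+$. *Keep* the $k_t$ eigenpairs $(\lambda,w)$ with smallest $\lambda$, whose eigenvectors span $\mathcal V_t$, and *delete* the rest. Ties are broken using only the data seen so far. Write $\Pi:=\Pi_T$.

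Fix a unit vector $v$ supported on the first $M$ coordinates, and let $v_{(t)}$ be its block on task $t$. For $\tau\ge0$, define

$$\rho_\tau=\frac1M\sum\delta_\lambda,\qquad \sigma_\tau=\sum(v^\top w)^2\delta_\lambda,$$

with sums over the pairs kept at task $\lfloor\tau T\rfloor$. Define also

$$\nu=\frac1M\sum_t\sum\delta_{(t/T,\lambda)},\qquad\kappa=\sum_t\sum(v^\top w)^2\delta_{(t/T,\lambda)},\qquad\iota=\sum_t\|v_{(t)}\|^2\delta_{t/T},$$

with inner sums over the pairs deleted at task $t$. The currently kept and all previously deleted eigenvectors form an orthonormal basis, so

$$\sigma_\tau(\mathbb R)+\kappa([0,\tau]\times\mathbb R)=\iota([0,\tau]),\qquad v^\top\Pi v=1-\kappa([0,1]\times\mathbb R).\tag{6}$$

For $z$ in the upper half-plane $\mathbb C^+$, put

$$G_\tau(z)=\int\frac{\rho_\tau(d\lambda)}{z-\lambda},\qquad u_\tau(z)=z-G_\tau(z),\qquad q_\tau(z)=\int\frac{\sigma_\tau(d\lambda)}{z-\lambda}.$$

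Primes denote derivatives in $z$. Note that $\operatorname{Im}u_\tau\ge\operatorname{Im}z$ and $|u_\tau'|\le\operatorname{Im}u_\tau/\operatorname{Im}z$. The limiting equations will be

$$G_\tau(z)=\int_0^\tau\frac{u_s'(z)}{u_s(z)}\,ds-\int_{[0,\tau]\times\mathbb R}\frac{\nu(ds,d\lambda)}{z-\lambda},\tag{7}$$

$$q_\tau(z)=\int_{[0,\tau]}\frac{\iota(ds)}{u_s(z)}-\int_0^\tau\frac{q_s'(z)}{u_s(z)}\,ds-\int_{[0,\tau]\times\mathbb R}\frac{\kappa(ds,d\lambda)}{z-\lambda}.\tag{8}$$

## C Auxiliary Lemmas

The first lemma is an elementary Tauberian statement.

**Lemma 1.** *Let $X\ge0$ be a random variable and $0<a<1$. If $\mathbb E\min\{1,y/X\}\asymp y^a$ as $y\downarrow0$, then $\mathbb P(X\le y)\asymp y^a$.*

*Proof.* The expectation equals $\int_0^1\mathbb P(X\le y/x)\,dx$, which is at least $\mathbb P(X\le y)$. Hence $\mathbb P(X\le y)\le Cy^a$ for all $y>0$. Splitting the integral at $\delta$ gives, for small $y$,

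$$cy^a\le \frac{C\delta^{1-a}}{1-a}\,y^a+\mathbb P(X\le y/\delta).$$

A small fixed $\delta$ gives the lower bound. ∎

The next lemma contains the probabilistic part of the argument. Its $o(\cdot)$ bounds are deterministic.

**Lemma 2.** *Fix $K$ and $z\in\mathbb C^+$, and allow $\zeta=0$. There is a constant $c_K$ such that, with probability tending to one:*

- *equations (7) and (8) hold up to $o(1)$, uniformly in $\tau\le K$;*
- *up to time $K$, each of $\rho_\tau,\sigma_\tau,\nu,\kappa$ gives mass $o(1)$ to $\{|\lambda|>c_K\}$.*

*This holds simultaneously for $v=e_i$ with all but $o(M)$ indices $i\le M$. If $S=0$, it holds simultaneously for any prescribed family of at most $M^2$ vectors $v$.*

*Proof.* Let $Q$ be symmetric, let $\Xi'$ consist of $n$ columns of $\Xi$, and let $y\ge n$. With probability at least $1-2e^{-y}$,

$$\|\Xi'^\top Q\,\Xi'-(\operatorname{tr}Q)I\|\le C\big(\sqrt y\,\|Q\|_{\rm F}+y\|Q\|\big).\tag{9}$$

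For $n=1$ this is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The general case follows by applying it to $\Xi'a$ for $a$ in a $1/4$-net of the unit sphere. For complex symmetric $Q$, we treat the real and imaginary parts separately.

Let $A^0$ be defined like $A$ with $S$ removed, and let $\Gamma:=D\Xi^\top\Lambda/\|\Lambda\|_{\rm F}$. Apply (9) with $Q=\Lambda$ and $Q=\Lambda^2$, taking $n=y=KM$. With probability tending to one,

$$\|A^0\|\le c_K,\qquad\|\Gamma\Gamma^\top-I\|=o(1).\tag{10}$$

The matrix $A-A^0$ has rank at most $2r$. So every compression of $A$ has at most $2r$ eigenvalues outside $[-c_K,c_K]$. Over all tasks there are at most $2rKT=o(M)$ such eigenpairs. Since $\sum_i(e_i^\top w)^2\le1$ for each of them, Markov's inequality over $i$ gives the second assertion.

*One task.* Let $R$ and $R^+$ be the resolvents $(z-\cdot)^{-1}$ of the compressions of $A^0$ to $\mathcal V_{t-1}$ and $\mathcal V_t^+$, extended by zero. For now, put $u=z-\operatorname{tr}R/M$ and $q=v^\top Rv$. Let $J$ embed the coordinates of task $t$. Let $\Gamma_t$ be $\Gamma$ with the rows of tasks $t,t+1,\dots$ set to zero, and put $B:=-M^{-1/2}\Gamma_t\Xi DJ$. The Schur complement formula gives

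$$R^+-R=(J+RB)\Delta^{-1}(J+RB)^\top,\qquad\Delta:=zI-J^\top A^0J-B^\top RB.$$

Condition on the first $t-1$ tasks. We restrict to the event, determined by those tasks, that the second bound in (10) holds on their coordinates. Apply (9) to the columns of task $t$, with $y=m+2\log T=o(M)$ and with $Q$ equal to $\Lambda/\omega$, $\Gamma_t^\top R\Gamma_t/M$ and $\Gamma_t^\top R^2\Gamma_t/M$. Each has $\|Q\|_{\rm F}=O(M^{-1/2})$ and $\|Q\|=O(1/M)$. A union bound over $t\le KT$ gives, in operator norm,

$$\Delta=uI+o(1),\qquad I+B^\top R^2B=u'I+o(1).$$

Since $J^\top R=0$ and $|u|\ge\operatorname{Im}z$, it follows that

$$\tfrac1M\operatorname{tr}(R^+-R)=\tfrac1T\big(u'/u+o(1)\big).\tag{11}$$

With $p:=B^\top Rv$, it also follows that

$$v^\top(R^+-R)v=\frac1u\sum_{j\in\text{task }t}(v_j+p_j)^2+o(1)\big(\|v_{(t)}\|^2+\|p\|^2\big).\tag{12}$$

Given the past, the variables $\sqrt M\,p_j$ are independent, centered and uniformly sub-Gaussian, with $M\,\mathbb Ep_j^2=v^\top R^2v+o(1)=-q'+o(1)$. Consider, over all samples $j\le KM$, the martingale differences

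$$(2v_jp_j+p_j^2-\mathbb Ep_j^2)/u\qquad\text{and}\qquad|p_j|^2-\mathbb E|p_j|^2,$$

set to zero off the conditioning events. Their $L^{12}$ norms are $O(|v_j|M^{-1/2}+M^{-1})$. By Burkholder's inequality, the maximal partial sums have $L^{12}$ norm $O(M^{-1/2})$. They therefore exceed $M^{-1/4}$ with probability $O(M^{-3})$, which permits a union bound over $M^2$ vectors. Thus all partial sums of (12) over tasks agree, up to $o(1)$, with those of $(\|v_{(t)}\|^2-q'/T)/u$.

*Summing over tasks.* Replace $A^0$ by $A$, keeping the subspaces. This changes $R$, $R^2$ and $R^+$ by matrices of rank $O(r)$ and bounded norm. The total change in (11) over all tasks is $O(rT/M)=o(1)$. For $v=e_i$, the total change in the vector estimate, summed over tasks and over $i$, is $O(rT)=o(M)$. It is therefore $o(1)$ for all but $o(M)$ indices.

Finally, deleting $(\lambda,w)$ subtracts exactly $ww^\top/(z-\lambda)$ from the resolvent, and $u$ changes by $O(1/T)$ per task. Summing gives (7) and (8) up to $o(1)$. ∎

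By a diagonal argument, we may let $K$ and a finite set of points $z$ grow slowly with $T$, exhausting a dense subset of $\mathbb C^+$. We obtain events of probability tending to one, and on them a set of *admissible* vectors $v$, as described in Lemma 2. Fix any sequence of outcomes in these events and any admissible vectors. A limit that holds along every such sequence holds in probability, uniformly over admissible $v$. The rest of this appendix is deterministic.

Call a pair $((\rho_\tau)_{\tau\ge0},\nu)$ a *flow* if it satisfies (7) and the following conditions, where $F_\tau(x):=\rho_\tau((x,\infty))$.

- (F1) The measure $\rho_\tau$ has mass $(1-\zeta)\tau$, the time marginal of $\nu$ is $\zeta\,ds$, and supports are bounded on bounded time intervals.
- (F2) $|F_\tau(x)-F_s(x)|\le2|\tau-s|$ for all $x,s,\tau$.
- (F3) $F_s(\lambda)=0$ for every $(s,\lambda)\in\operatorname{supp}\nu$.

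**Lemma 3.** *Every subsequence has a further subsequence along which $\rho_\tau,\nu,\iota,\kappa$ converge, and $\sigma_\tau$ converges for all but countably many $\tau$. The limits, denoted by the same letters, form a flow and satisfy (8). Moreover, $F_s(\lambda)=0$ on $\operatorname{supp}\kappa$. For all but countably many $s$, we have $\sigma_s((\lambda,\infty))=0$ whenever $(s,\lambda)\in\operatorname{supp}\nu$.*

*Proof.* By Cauchy interlacing, (F2) holds before the limit with error $O(1/T)$. So along a subsequence, $\rho_\tau$ converges weakly, locally uniformly in $\tau$, and $\nu,\iota,\kappa$ converge vaguely. Lemma 2 gives (7) and (F1).

The middle term of (8) is locally Lipschitz in $(\tau,z)$, uniformly in $T$, so we may assume that it converges. Call $\tau$ *regular* if it is not an atom of $\iota$ or of the time marginal of $\kappa$. By Lemma 2, if $\tau_T\to\tau$ with $\tau$ regular, then $\sigma_{\tau_T}$ converges to a limit $\sigma_\tau$. Dominated convergence gives (8) at regular times. At other times we define $\sigma_\tau$ as the right limit, and (8) persists.

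A point $(s,\lambda)$ in the support of $\nu$ or $\kappa$ is a limit of deletions $(s_T,\lambda_T)$. No eigenvalue kept at time $s_T$ exceeds $\lambda_T$. Hence $F_s(\lambda)=0$, and $\sigma_s((\lambda,\infty))=0$ if $s$ is regular. ∎

**Lemma 4.** *For each $\zeta\in(0,1)$ there is exactly one flow.*

*Proof.* Lemma 3 gives existence. For uniqueness, we first show that no $\rho_\tau$ has an atom. Fix $x$ and put $a_\tau:=\rho_\tau(\{x\})$, which is continuous by (F2). For $z=x+i\eta$ we have $|\eta u_s'/u_s|\le1$. If $a_s>0$, then $i\eta\,u_s'/u_s\to-1$ as $\eta\downarrow0$. Multiplying (7) by $i\eta$ thus shows that $a_\tau$ decreases on any interval where it is positive. Since $a_0=0$, it vanishes identically. With (F2), this makes $F$ uniformly continuous on $[0,K]\times\mathbb R$.

Next, take primitives in $z$ in (7), and then imaginary parts. Matching the limits at $i\infty$ gives

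$$\int\arg(z-\lambda)\,\rho_\tau(d\lambda)=\int_0^\tau\arg u_s(z)\,ds-\int_{[0,\tau]\times\mathbb R}\arg(z-\lambda)\,d\nu,\tag{13}$$

with arguments in $(0,\pi)$. At $z=x+i\eta$, the left side tends to $\pi F_\tau(x)$ as $\eta\downarrow0$, uniformly on $[0,K]\times\mathbb R$.

Let $(\tilde\rho,\tilde\nu)$ be a second flow, and put

$$\Phi_\tau(z):=\int\arg(z-\lambda)\,(\rho_\tau-\tilde\rho_\tau)(d\lambda),\qquad d(\tau):=\sup_{\operatorname{Im}z\ge\eta}\Phi_\tau(z).$$

The function $\Phi_\tau$ is harmonic and vanishes at infinity. The function $d$ is Lipschitz, with $d(0)=0$.

Fix $\epsilon>0$ and suppose that $d(\tau)\ge\epsilon$ for some $\tau\le K$. By the maximum principle, the supremum is attained at a point $z=x+i\eta$. There the horizontal derivative $\operatorname{Im}(G_\tau-\tilde G_\tau)$ is zero and the vertical derivative $\operatorname{Re}(G_\tau-\tilde G_\tau)$ is nonpositive. So $u_\tau(z)-\tilde u_\tau(z)$ is real and nonnegative, which gives

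$$\arg u_\tau(z)\le\arg\tilde u_\tau(z).$$

If $\eta$ is small in terms of $\epsilon$, then also $\pi F_\tau(x)\ge\epsilon/2$. By uniform continuity, there is $\delta>0$, independent of $\eta$ and $\tau$, such that $F_s(x+\delta)>0$ for $\tau-\delta\le s\le\tau$. By (F3), at these times $\nu$ charges only $\lambda>x+\delta$, where $\arg(z-\lambda)\ge\pi-\eta/\delta$. For $\tilde\nu$ we use $\arg\le\pi$. Then (13) gives, as $h\downarrow0$,

$$d(\tau)-d(\tau-h)\le\Phi_\tau(z)-\Phi_{\tau-h}(z)\le h\eta/\delta+o(h).$$

Hence $d\le\epsilon+K\eta/\delta$ on $[0,K]$. Letting $\eta\to0$ and then $\epsilon\to0$ gives $F\le\tilde F$. By symmetry $F=\tilde F$, and (7) then gives $\nu=\tilde\nu$. ∎

Write $\rho:=\rho_1$, $u:=u_1$, $b:=\max\operatorname{supp}\rho$ and $z_*:=b/(1-\zeta)$. We show in Appendix D that this $b$ is the constant of Theorem 1.

**Lemma 5.** *We have $u_\tau(z)=\sqrt\tau\,u(z/\sqrt\tau)$ and $b>0$. The measure $\nu$ is the image of $\zeta\,ds$ under $s\mapsto(s,b\sqrt s)$. Equation (5) holds on $\mathbb C^+\cup(b,\infty)$. On $(b,\infty)$, the function $u$ is positive and increasing, and $z_*$ is the only solution of $zu(z)=2$. As $y\downarrow0$,*

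$$u(b+y)\asymp y^\zeta,\qquad u'(b+y)\asymp y^{\zeta-1}.\tag{14}$$

*Proof.* Dividing time and mass by $c$, and $\lambda$ by $\sqrt c$, maps flows to flows. Lemma 4 therefore gives the scaling relation.

On $(b,\infty)$ we have $u'\ge1$. Suppose $u(x)<0$ for some $x>b$. Then $u_s(x)<0$ and $F_s(x)=0$ on a short interval $s\in[1-h,1]$. Letting $z\to x$ in (13) gives $0\ge\pi h-\pi\zeta h$, which is false. So $u\ge0$, and hence $u>0$, on $(b,\infty)$. It follows that $b=u(b+)+G_1(b+)>0$.

For $x>b\sqrt\tau$, letting $z\to x$ in (13) now gives $\nu([0,\tau]\times(x,\infty))=0$. Together with (F3), this identifies $\nu$. Thus (7) becomes

$$\partial_\tau u_\tau+\frac{u_\tau'}{u_\tau}=\frac\zeta{z-b\sqrt\tau},\tag{15}$$

and the scaling relation turns (15) into (5).

If $u(b+)>0$, then (5) would force $u'\ge c/(z-b)$ near $b$. This is impossible, since $u$ is bounded there. So $u(b+)=0$, and (5) gives

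$$\frac{u'}{u}=\frac{\zeta+O(u)}{z-b}\qquad(z\downarrow b).$$

Integrating first shows that $u=O((z-b)^{\zeta/2})$. The error term is therefore integrable, and integrating again gives (14).

Finally, $zu(z)$ increases from $0$ to $\infty$. At the point where it equals $2$, (5) gives $(z-b)u=2\zeta$, so $z=z_*$. ∎

A *characteristic* is a solution of $\dot z_s=1/u_s(z_s)$ that lies in $\mathbb C^+$ or satisfies $z_s>b\sqrt s$.

**Lemma 6.** *In Lemma 3, $\sigma_\tau$ is supported in $(-\infty,b\sqrt\tau]$, and $\kappa$ is supported on the curve $\lambda=b\sqrt s$. Identify $\kappa$ with its time marginal. If $\iota([0,\tau_0))=0$, then along every characteristic on $[\tau_0,\tau]$,*

$$q_\tau(z_\tau)=\int_{[\tau_0,\tau]}\frac{\iota(ds)}{u_s(z_s)}-\int_{[\tau_0,\tau]}\frac{\kappa(ds)}{z_s-b\sqrt s}.\tag{16}$$

*Proof.* The claim about $\sigma_\tau$ follows from Lemmas 3 and 5 and right-continuity. So every term of (8) except the last extends continuously to $(b\sqrt\tau,\infty)$, with real values. Stieltjes inversion gives $\kappa([0,\tau]\times(b\sqrt\tau,\infty))=0$. Lemma 3 excludes mass below the curve at positive times. At time $0$, (8) reads $\sigma_0+\kappa(\{0\}\times\cdot)=\iota(\{0\})\delta_0$, which excludes it there too.

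By (6), $\sigma_s$ and $\kappa$ vanish before time $\tau_0$. In (8) at $z=z_\tau$, write each integrand as its value at $z_s$ plus the integral of its derivative along the characteristic from $s$ to $\tau$. By Fubini's theorem, the derivative terms add up to $\int_{\tau_0}^\tau q_s'(z_s)\dot z_s\,ds$. This cancels the middle term and leaves (16). ∎

## D Proofs of Theorems 1–4

**Proof of Theorem 1.** *(i)* Let $Z(x)$ be the real characteristic with $Z(0)=1$, and put $U(x):=u_x(Z(x))$. By (15), the pair solves (2). The curve $z_*\sqrt x$ is also a characteristic for $x>0$, so $Z$ stays above it and exists for all $x$. The ratio $\xi:=Z/\sqrt x$ satisfies

$$x\dot\xi=\frac1{u(\xi)}-\frac\xi2,\tag{17}$$

so it decreases from $\infty$ to $z_*$. This proves existence.

The system (2) is cooperative in $(Z,-U)$, and its right side in these variables is nonincreasing in $b$. A larger $b$ thus gives a smaller $Z$, but requires a larger limit of $Z/\sqrt x$. This proves uniqueness.

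Since $u(z_*)<z_*$, we have $z_*>\sqrt2$. Since $U\ge1$, we have $z_*<Z(1)\le2$. For later use, note that

$$\phi-1\sim b\sqrt x,\quad1-\psi\sim\zeta x\quad(x\to0),\qquad\phi\asymp x^{-1/2}\quad(x\to\infty).\tag{18}$$

*(ii)* Apply (16) to the characteristic $z_\tau=x^{-1/2}Z(x\tau)$ and let $\tau\to\infty$. Since $0\le q_\tau(z_\tau)\le1/(z_\tau-b\sqrt\tau)\to0$, we obtain

$$\int\phi(xs)\,\kappa(ds)=\int\psi(xs)\,\iota(ds)\qquad\text{for all }x>0.\tag{19}$$

The left side determines any finite measure $\kappa$ on $[0,\infty)$. Indeed, letting $x\to\infty$ recovers $\kappa(\{0\})$. The function $\chi(y):=\phi(e^y)-\phi(e^{y+1})$ has integral $1$ and decays exponentially by (18). Its Fourier transform is therefore analytic near the real line and nonzero almost everywhere. The left side of (19) determines $\int_{s>0}\chi(y+\log s)\,\kappa(ds)$ for all $y$, and Fourier inversion determines $\kappa$ on $(0,\infty)$.

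Now take $S=0$ and $v=e_M$, so that $\iota=\delta_1$. Then $\kappa$ lives on $[1,\infty)$, and letting $x\to0$ in (19) shows that it has mass $1$. This is the law of $\Theta$ in (3).

We claim that $\Theta$ has no atoms. The function $1/u$ maps $\mathbb C^+$ to the lower half-plane and behaves like $1/z$ at infinity. It is thus the Stieltjes transform of a probability measure. If that measure had an atom at $x$, then at $z=x+i\eta$ we would have $u\to0$ and $i\eta\,u'/u\to1$. Multiplying (5) by $i\eta$ would give $1=\zeta\mathbf 1\{x=b\}$, which is false. So the measure has no atoms, and

$$\eta\sup_{\operatorname{Im}z\ge\eta}|\operatorname{Im}(1/u(z))|\to0\qquad(\eta\downarrow0).$$

For $\tau\ge1$, run a characteristic backward from $z_\tau=b\sqrt\tau+i\eta$ to time $1$. Its imaginary part increases backward, so it exists and $\operatorname{Im}z_1\ge\eta$. Since $\operatorname{Im}q_\tau\le0$, the imaginary part of (16) gives

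$$\kappa(\{\tau\})\le\eta\,|\operatorname{Im}(1/u(z_1))|\to0.$$

This proves the claim, and with it the continuity and endpoint values of $f$. The identity $\int f=1-\zeta$ is obtained in the proof of Theorem 2.

*(iii)* We have $\sqrt x\,\frac{d}{dx}(1/\phi)=1/u(\xi)-b/2$, which increases from $-b/2$ to $(z_*-b)/2>0$. So there is $x_0$ with $\phi>1$ on $(0,x_0)$ and $\phi<1$ on $(x_0,\infty)$. Hence $x_0^aI(a)$ is strictly increasing in $a$. By (18), it runs from $-\infty$ to $+\infty$ on $(0,1/2)$, so it has exactly one zero $\alpha$.

Put

$$\mathcal K(y):=y^\alpha\int_y^\infty x^{-\alpha-1}(1-\phi)\,dx=y^\alpha\int_0^yx^{-\alpha-1}(\phi-1)\,dx.$$

The two expressions show that $\mathcal K>0$, and (18) gives $\mathcal K(y)\asymp\min\{1,\sqrt y\}$. Subtract both sides of (3) from $1$ and integrate against $x^{-\alpha-1}$ over $(s,\infty)$. As $s\to0$,

$$\mathbb E\,\mathcal K(s\Theta)=s^\alpha\int_s^\infty x^{-\alpha-1}(1-\psi)\,dx\asymp s^\alpha.$$

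Lemma 1 with $X=\Theta^{-1/2}$, $y=\sqrt s$ and $a=2\alpha$ gives $f(s)\asymp s^\alpha$.

For the other end, start a characteristic at $z_1=b+y$ with $y$ small, and put $y_\tau:=z_\tau/\sqrt\tau-b$. The ratio $z_\tau/\sqrt\tau$ obeys (17), so $y_\tau$ increases to $z_*-b$. By (14), $\tau\dot y_\tau\asymp y_\tau^{-\zeta}$ while $y_\tau\le(z_*-b)/2$. Therefore

$$y_\tau\asymp\min\big\{1,\ y+(\log\tau)^{1/(1+\zeta)}\big\}.$$

Equation (16) with $\iota=\delta_1$ and $\tau\to\infty$ gives

$$\mathbb E\frac1{\sqrt\Theta\,y_\Theta}=\frac1{u(b+y)}\asymp y^{-\zeta}.$$

Let $X:=(\log\Theta)^{1/(1+\zeta)}$. The integrand is comparable to $1/(y+X)$ when $X\le1$, and both are bounded when $X>1$. Thus $\mathbb E\min\{1,y/X\}\asymp y^{1-\zeta}$. Lemma 1 gives $\mathbb P(X\le y)\asymp y^{1-\zeta}$, which is the claim.

*(iv)* Recall that $I(a)<0$ exactly when $a<\alpha$. Let $\zeta\to1$, so that $b\to0$. Since $U\le Z$, we have $Z^2\ge1+2x$. For fixed $a\in(0,1/2)$, dominated convergence gives

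$$\limsup I(a)\le\int_0^\infty x^{-a-1}\big((1+2x)^{-1/2}-1\big)\,dx<0.$$

Hence $\alpha\to1/2$.

Now let $\zeta\to0$. Since $\dot U=\zeta\phi$, integration by parts gives

$$\zeta I(a)=(a+1)\int_0^\infty x^{-a-2}(U-1-\zeta x)\,dx.$$

Because $1+x-b\sqrt x\ge(1-\sqrt x)^2$, the system (2) is a regular perturbation of $(Z,U)=(1+x,1)$ on each interval $[0,1-\epsilon]$. There $U-1-\zeta x=O(\zeta x^{3/2})$. Also, $U/\sqrt x=u(\xi)$ decreases to $2/z_*>1$. These facts give $U\to\max\{1,\sqrt x\}$, with $U\le2\sqrt x$ for $x\ge1/2$. For fixed $c>0$, therefore,

$$\zeta I(c\zeta)\to\int_1^\infty x^{-2}(\sqrt x-1)\,dx-\frac1c=1-\frac1c.$$

Hence $\alpha/\zeta\to1$. ∎

**Proof of Theorem 2.** *The projector.* Take any subsequential limit from Lemma 3. Let $s\sim\iota$ be independent of $\Theta$. The law of $s\Theta$ solves (19), so it equals $\kappa$. In particular, $\kappa(\{1\})=0$. By (6), $v^\top\Pi v\to\mathbb P(s\Theta>1)=\int f\,d\iota$. As $f$ is continuous, we conclude that

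$$v^\top\Pi v-\sum_iv_i^2f(i/M)\to0\tag{20}$$

in probability, uniformly over admissible $v$. Since $0\le\Pi_{ii}\le1$, this gives $\frac1M\sum_i|\Pi_{ii}-f(i/M)|\to0$. Since $\operatorname{tr}\Pi=k_T$, it also gives $\int_0^1f=1-\zeta$. If $S=0$, applying (20) to all the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ controls every entry of $\Pi$.

*From $\Pi$ to $L$.* Restrict to the first $M$ samples. Let $V$ be an orthonormal basis of $\mathcal V_T$, and put $\Omega:=V^\top H^\top HV$. For large $T$, every task keeps at least $2r$ eigenpairs and deletes at least $2r$. By (10) with $K=1$, every kept eigenvalue of $A$ is then at most $c_1$, and every deleted one is at least $-c_1$. So $\Omega\succeq(1-o(1))\operatorname{tr}\Lambda\cdot I$, and

$$L=(V+N)(V+N)^\top,\qquad N:=(I-\Pi)H^\top HV\Omega^{-1}=-\omega(I-\Pi)AV\Omega^{-1}.$$

Summing the deleted parts over tasks, as in Lemma 4 of Peng et al. (2025), gives $\|H(I-\Pi)\|^2\le(1+o(1))T\operatorname{tr}\Lambda$. Hence $\|N\|^2\le2T$. Moreover, $N$ differs by a matrix of rank at most $2r$ from one of norm $O(\omega/\operatorname{tr}\Lambda)=o(1)$. Thus $\|N\|_{\rm F}^2\le o(M)+4rT=o(M)$, and

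$$\sum_i|L_{ii}-\Pi_{ii}|\le2\sqrt M\,\|N\|_{\rm F}+\|N\|_{\rm F}^2=o(M).$$

If $S=0$, then $\|N\|=o(1)$, so $\|L-\Pi\|=o(1)$. This proves all the claims about $L$.

*The offline case.* Run the process without deletions, so that $\nu=\kappa=0$. Lemmas 2 and 3 still apply, as does the derivation of (16) in $\mathbb C^+$. The measures $\sigma_1$ converge, because $\iota$ is supported in $[0,1]$ for every $T$.

Run a characteristic backward from any $z_1\in\mathbb C^+$. By (7), $u_s(z_s)=z_0$ is constant, so $z_1=z_0+1/z_0$ and $G_1(z_1)=1/z_0$. By (16), $q_1(z_1)=1/z_0$ as well. So $\rho_1$ and $\sigma_1$ are both the semicircle law. The matrix $\overline L$ is the spectral projector of $A$ for its $k_T$ smallest eigenvalues. Therefore $v^\top\overline Lv\to1-\zeta$, uniformly over admissible $v$, and the claims follow as before. ∎

**Proof of Theorem 3.** Convergence and (5) follow from Lemmas 3–5. By (14),

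$$\int\frac{y^2}{(y+b-\lambda)^2}\,\rho(d\lambda)=y^2\big(u'(b+y)-1\big)\asymp y^{1+\zeta}.$$

The integrand is comparable to $\min\{1,y^2/(b-\lambda)^2\}$. Apply Lemma 1 to $X=(b-\lambda)^2$ under $\rho/(1-\zeta)$, with $a=(1+\zeta)/2$. ∎

**Proof of Theorem 4.** Rotate the columns of task $j$ so that the first becomes $\bar h_j:=m^{-1/2}H_j\mathbf 1$. This leaves every $C_t$ unchanged. The rotated columns are independent. The first has law $\mathcal N(0,(1+m\varepsilon)I)$, and the others are standard Gaussian and independent of the means. Since $m\varepsilon=o(\sqrt{M/E})$, model (4) holds with $S=0$ and $\Lambda=I$. Row $j$ of $\widetilde W$ is $\sqrt m\,\bar h_j^\top C_T^+$.

Given the training data, a test feature of class $c$ has the form

$$h=\frac{\sqrt m\,\varepsilon}{1+m\varepsilon}\,\bar h_c+\Big(1+\frac{\varepsilon}{1+m\varepsilon}\Big)^{1/2}g,\qquad g\sim\mathcal N(0,I).$$

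By Theorem 2, uniformly in $j$,

$$\sqrt{E/m}\,(\widetilde Wh)_j=\sqrt{2\log T}\,\big(\theta f(s)\delta_{jc}+o(1)\big)+n_j,$$

where $n$ is conditionally a centered Gaussian vector. In the notation of the proof of Theorem 2, $\Omega=E(I+o(1))$, so in operator norm

$$E\,H^\top(C_T^+)^2H=E\,(V+N)\Omega^{-1}(V+N)^\top=\Pi+o(1).$$

Hence $\operatorname{Cov}(n_j,n_l)=f(j/T)\delta_{jl}+o(1)$, uniformly in $j$ and $l$.

A union bound gives $\max_jn_j\le(1+o(1))\sqrt{2\log T}$ with probability tending to one. For a lower bound, fix a small $\delta>0$ and consider the last $\delta T$ classes other than $c$. Their variances are at least $f(1-\delta)-o(1)$ and their correlations are $o(1)$. After standardizing, Slepian's comparison with an equicorrelated vector shows that their maximum is at least $(\sqrt{f(1-\delta)}-o(1))\sqrt{2\log T}$ with probability tending to one.

Since $f(1-\delta)\to1$ as $\delta\to0$, the largest wrong score, divided by $\sqrt{2\log T}$, tends to $1$ in probability. The correct score, scaled in the same way, tends to $\theta f(s)$. This proves the first claim.

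Offline, the same argument gives the limits $\sqrt{1-\zeta}$ and $\theta(1-\zeta)$, respectively. This proves the second claim. ∎
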